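# Trend Inference with Informatively Missing Data: When Serial Dependence Replaces Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap inference on a smooth trend with missing data assumes that the gaps are unrelated to the short-run fluctuations of the series. We show when serial dependence can take the place of this assumption, using one series and no auxiliary variable. First, let exogenous gaps be combined with selection by an unknown positive function of the current value. If the errors have an autoregressive representation with martingale difference innovations, one nonzero autocorrelation identifies the level of the series. With i.i.d. errors the level is in general not identified. Second, let selection depend in any non-anticipating way on current and past values and on earlier gaps, with probabilities bounded away from zero. For finite-order autoregressions with a positive innovation density, the level is identified if the memory of the mechanism is of smaller order than the impulse responses. Identification can fail when the orders are equal. For the first model we construct autoregressive wild bootstrap bands that cover the entire trend, uniformly over the strength of identification. They require geometric mixing, four moments, and a known smoothness bound on the trend and the inverse response probability. Their width is of order $\{\log n/(n\rho^2)\}^{2/5}$, where $\rho$ is the largest absolute autocorrelation and need not be known. This order is minimax for $n^{-1/2+\eta}\le\rho\le1/2$, for any fixed $\eta>0$.

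## 1 Introduction

Long environmental records are rarely complete, and methods for trend analysis have to cope with their gaps. Friedrich, Smeekes and Urbain (2020) proposed the autoregressive wild bootstrap (AWB) for this purpose. It builds on the trend inference of Bühlmann (1998) and Wu and Zhao (2007), and on the dependent multipliers of Shao (2010) and Smeekes and Urbain (2014). In their application, about 70% of the daily measurements of atmospheric ethane are missing, largely because of clouds. Their theory assumes that the gaps are exogenous, which rules out short-run links between the series and its availability.

If such a link exists, the trend estimator itself is inconsistent. Write $y_t=m(t/n)+\sigma(t/n)u_t$, and let $p(\tau,y)$ be the probability that the value $y$ is recorded at rescaled time $\tau$. A local average of the recorded data estimates
$$m(\tau)+\sigma(\tau)\frac{\mathrm{Cov}\{p(\tau,m(\tau)+\sigma(\tau)u_0),\,u_0\}}{\mathbb E\,p(\tau,m(\tau)+\sigma(\tau)u_0)} .$$
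The second term moves with the variance and with the selection rule, so it can create or conceal a trend. With independent observations, the data cannot separate it from $m$.

We show that serially dependent data can. Suppose the recorded values are reweighted by a wrong inverse probability. This tilts the distribution of $y_0$, and the autoregression passes any resulting shift in the mean on to other dates. The shift at date $0$ is not observable, but the shifts at other dates are. A Yule–Walker equation then recovers the first from the others. Dependence, usually a nuisance in trend analysis, thus supplies the missing information. We obtain three results.

1. Suppose selection is an unknown positive function of the current value, on top of exogenous gaps. Then the level is identified for every serially correlated autoregression, of finite or infinite order, with martingale difference innovations (Theorem 1).
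2. Suppose the mechanism is non-anticipating, has selection probabilities bounded away from zero, and is otherwise of arbitrary form. For finite-order autoregressions with a positive innovation density, the level is identified if the mechanism forgets faster than the series. This memory condition is sharp (Theorem 2).
3. In the first model, under mixing, moment and known smoothness bounds, the AWB gives confidence bands on all of $[0,1]$ that stay valid when identification is weak or absent (Theorem 3). Their width has the usual nonparametric order with $n$ replaced by $n\rho^2$. This loss is unavoidable (Theorem 4). For fixed $\rho>0$, informative missingness costs nothing in the rate.

The closest earlier work concerns independent units. D'Haultfœuille (2010) identifies the distribution of a selected outcome from a fully observed "shadow variable" under a completeness condition. W. Li, Miao and Tchetgen Tchetgen (2023) show that less is needed for a mean. In particular, a shadow variable with a conditional mean linear in the outcome suffices. Y. Li, Miao, Shpitser and Tchetgen Tchetgen (2023) allow all coordinates of a vector to be self-censored. They assume completeness and use parametric working models for inference. Díaz (2026) uses that model in longitudinal causal inference, and Brown (1990) and Mohan, Thoemmes and Pearl (2018) study normal and linear systems. Aue, Hörmann and Ofner (2026) treat Gauss–Markov trajectories whose dropout depends on values already observed.

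Theorem 1 adapts the shadow variable idea. What is new is that the usual time series assumptions already provide the identifying condition. This holds although the neighbouring values are selected by the same unknown rule and thinned by an unobserved dependent process. We know of no counterpart to Theorem 2, or to the bands and minimax rate of Theorems 3 and 4.

Section 2 sets out the model and Section 3 studies identification. The bands are constructed in Section 4 and analyzed in Section 5. Section 6 concludes, and Appendix A contains all proofs. A star marks bootstrap quantities, conditional on the data. We abbreviate $m(t/n)$ to $m_t$, and likewise for other functions of rescaled time.

## 2 Trend Model with Informatively Missing Data

The data are generated by
$$y_t=m(t/n)+\sigma(t/n)u_t,\qquad D_t=W_tS_t,\qquad t=1,\dots,n,$$
and we observe $(D_t,D_ty_t)$. The binary process $\{W_t\}$ describes exogenous availability. It may be serially dependent, and it is independent of $\{(u_t,S_t)\}$. The binary process $\{S_t\}$ describes informative selection. We are not told which of the two caused a gap.

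**Assumption 1.** $\{u_t\}$ is strictly stationary with mean zero and finite positive variance, and
$$u_t=\sum_{j\ge1}a_ju_{t-j}+\varepsilon_t,\qquad \sum_{j\ge1}|a_j|<\infty,\qquad \mathbb E(\varepsilon_t\mid u_{t-1},u_{t-2},\dots)=0 .$$

**Assumption 2** (self-censoring). Given $\{u_t\}$, the $S_t$ are independent and equal to one with probability $s_t(y_t)$, for unknown functions $s_t:\mathbb R\to(0,1]$.

Define
$$\rho=\sup_{k\ge1}|\mathrm{Corr}(u_0,u_k)|,\qquad w_{k,t}=\mathbb EW_tW_{t+k},\qquad p_t(y)=w_{0,t}s_t(y).$$
Thus $p_t(y)$ is the probability of recording the value $y$ at date $t$.

The next two assumptions are needed only for inference. Let $G(y)=\frac12+\frac1\pi\arctan y$. For $g=\tilde g\circ G$ with $\tilde g'$ absolutely continuous on $[0,1]$, put
$$\|g\|_G=|\tilde g(0)|+|\tilde g'(0)|+\int_0^1|\tilde g''|.$$
This norm bounds both the supremum and the Lipschitz constant of $g$. For a constant $V\ge3$, let $\Theta$ be the set of pairs $(\tilde m,\tilde q)$ such that, for all $\tau,\tau'\in[0,1]$,
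$$\max_{i\le2}|\tilde m^{(i)}(\tau)|\le V,\qquad\|\tilde q(\tau,\cdot)\|_G\le V,\qquad\|\tilde q(\tau,\cdot)-\tilde q(\tau',\cdot)\|_G\le V|\tau-\tau'| .$$

**Assumption 3.** There is a function $q$ with $q(t/n,y)=1/p_t(y)$ such that $\vartheta_0=(m,q)\in\Theta$. The constant $V$ is known.

**Assumption 4.** For a constant $L$, which need not be known:

(i) $\sum_j|a_j|\le L$, $\mathbb Eu_0^4\le L$ and $\mathbb E\varepsilon_0^2\ge1/L$.

(ii) $\sigma$ takes values in $[1/L,L]$ and is $L$-Lipschitz.

(iii) $w_{k,t}\ge1/L$ and $|w_{k,t+1}-w_{k,t}|\le L/n$ whenever the dates involved are in the sample.

(iv) The $\beta$-mixing coefficients of $\{u_t\}$ and $\{W_t\}$ at lag $h$ are at most $Le^{-h/L}$.

By Wiener's lemma, Assumption 1 includes all the linear processes of Friedrich et al. (2020). It also allows conditional heteroskedasticity. Taking $s_t\equiv1$ in Assumption 2 gives gaps that are independent of the errors.

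Assumption 3 leaves the selection rule nonparametric and lets it change over time. It implies $p_t\ge1/V$, so it excludes hard detection limits. Assumption 4(iii) requires that pairs of dates are available at every lag, with slowly varying probabilities. The known bound $V$, the lower bound on pair probabilities and geometric mixing are not needed by Friedrich et al. (2020) in the exogenous case.

## 3 Identification of the Trend

Near a fixed $\tau$ the data are approximately stationary. In this section we therefore take $m$ constant, $\sigma=1$, $s_t=s$, and both $\{(u_t,S_t)\}$ and $\{W_t\}$ strictly stationary. A quantity is *identified* in a class of models if it is determined by the law of $\{(D_t,D_ty_t)\}$. Time-varying trends return in Section 4.

### 3.1 Selection on the Current Value

**Theorem 1.** *Let Assumptions 1 and 2 hold in the stationary model, and let $\mathbb E\prod_{t\in J}W_t>0$ for every finite set $J$.*

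*(i) If $\rho>0$, then $m$ is identified. In fact, every integrable stationary series that yields the same observations under Assumption 2 has mean $m$, whether or not it satisfies Assumption 1.*

*(ii) Suppose also that $\varepsilon_t$ is independent of $(u_j)_{j<t}$, and that its characteristic function vanishes on no interval. Then the law of $\{y_t\}$ is identified, and so is $s$, almost everywhere under the law of $y_0$, up to a constant factor.*

*(iii) If $\{u_t\}$ is i.i.d. and $\sup s<1$, then $m$ is not identified.*

Hence, for invertible linear processes with i.i.d. innovations and $\sup s<1$, the level is identified if and only if the errors are serially correlated. Part (i) uses only pairs of observations, and it needs neither completeness nor a density.

**Remark 1.** The linear conditional mean cannot simply be dropped. Let $y_t=2A_t+B_t$, where $\{A_t\}$ is i.i.d. Bernoulli and $\{B_t\}$ is an independent, serially correlated binary chain. If $\sup s<1$, the law of $A_t$ can be tilted as in the proof of (iii) without changing the observations.

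### 3.2 General Selection Mechanisms

Assumption 2 excludes lagged effects, dependence on earlier gaps, and persistent weather that reacts to the series. We now allow all of these. Let $\mathcal F_t=\sigma(u_j,S_j:j\le t)$.

**Assumption 5.** $\{u_t\}$ is a causal autoregression of finite order $d\ge1$ with $a_d\ne0$. Its innovations have mean zero, finite variance and an everywhere positive density. Moreover:

(i) $\varepsilon_t$ is independent of $\mathcal F_{t-1}$.

(ii) For some $c_0>0$, $\mathbb P(S_t=1\mid\mathcal F_{t-1},\varepsilon_t)\ge c_0$ and $\mathbb P(W_t=1\mid W_{t-1},W_{t-2},\dots)\ge c_0$.

Condition (i) says that selection does not anticipate future shocks. It puts no restriction on the dependence between $S_t$ and the current shock.

Let $Y_t=(y_t,\dots,y_{t-d+1})'$ and $\mathbf S_t=S_t\cdots S_{t-d+1}$. We measure the memory of the mechanism by
$$\delta_k=\sup_B\big\|\mathbb P(\mathbf S_k=1,Y_k\in B\mid\mathcal F_0)-\mathbb P(\mathbf S_k=1,Y_k\in B\mid Y_0)\big\|_\infty ,$$
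with $B$ ranging over Borel sets. This is what the past adds to the autoregressive state in predicting the record $k$ periods ahead. We measure the memory of the series by $\Psi_k=|(\psi_k,\dots,\psi_{k-d+1})|$, where $u_t=\sum_j\psi_j\varepsilon_{t-j}$.

**Theorem 2.** *(i) The level $m$ is identified among all stationary models that satisfy Assumption 5 and $\delta_k=o(\Psi_k)$. The order, the coefficients and the innovation density may all be unknown.*

*(ii) This fails if $o(\Psi_k)$ is replaced by $O(\Psi_k)$. For every $a\in(0,1)$ there are two AR(1) models with coefficient $a$, the same innovation density and different means that generate identical observations. Both satisfy Assumption 5. In the first, the gaps are i.i.d. and independent of the series. In the second, $\delta_k=O(a^k)$.*

If selection depends on a fixed window of current and past values and on independent i.i.d. noise, then $\delta_k=0$ for large $k$.

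For a second example, let $S_t$ be a function of a hidden weather state. Given the series, let this state be a finite Markov chain whose transition matrix at date $t$ is any function of $y_t,\dots,y_{t-d}$. If the rows of each matrix are within $\lambda$ of one another in total variation, then $\delta_k\le\lambda^{k-d+1}$. The memory condition then holds whenever $\lambda$ is smaller than the spectral radius of the autoregression's companion matrix.

The proof of (i) uses large excursions of the series, in the spirit of identification at infinity (Chamberlain, 1986), and it gives no rate of convergence. For inference we return to Assumption 2.

## 4 Inference on Trends

Identification weakens as $\rho\to0$, and we do not assume that $q$ can be estimated consistently. We therefore invert a test, following Anderson and Rubin (1949) and Stock and Wright (2000). The test checks moment conditions on all time intervals at once, as in Davies, Kovac and Meise (2009).

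### 4.1 Moment Conditions

Let $K=\lceil\log^2n\rceil$, $N=\lceil n^{4/5}\rceil$ and $\mathcal T=\{K+1,\dots,n-2K\}$. Define two finite families of functions of $y$:
$$\mathcal B=\{1\}\cup\{(G(y)-i/n)_+:0\le i<n\},\qquad\mathcal G=\mathcal B\cup\{y\phi(y):\phi\in\mathcal B\}.$$
For a candidate $\vartheta=(\tilde m,\tilde q)\in\Theta$ and $t\in\mathcal T$, set
$$\begin{aligned}
X_t^0(\vartheta)&=D_t\tilde q_t(y_t)-1,\\
X_t^1(\vartheta)&=D_t\tilde q_t(y_t)y_t-\tilde m_t,\\
X_t^{k,g}(\vartheta)&=D_t\tilde q_t(y_t)\,D_{t+k}D_{t+2K}\{g(y_{t+k})-g(y_{t+2K})\},
\end{aligned}$$
where $0<|k|\le K$ and $g\in\mathcal G$. We index all these sequences by $j$. They involve recorded values only.

The first two are the usual inverse probability conditions. The third says that, once date $t$ is correctly reweighted, a recorded value near $t$ looks like a recorded value far from $t$. Taking the difference removes the unknown law of $\{W_t\}$ from the condition.

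For a sequence $x=(x_t)_{t\in\mathcal T}$, define
$$\|x\|_{\rm ms}=\max_{I}\frac{|\sum_{t\in I}x_t|}{\sqrt{|I|\vee N}},$$
where $I$ runs over the intervals in $\mathcal T$. The test statistic is $T(\vartheta)=\max_j\|X^j(\vartheta)\|_{\rm ms}$, which is convex in $\vartheta$. As a point estimator $\hat m$, take the first component of any $\hat\vartheta\in\Theta$ with $T(\hat\vartheta)\le\inf_\Theta T+1$.

### 4.2 Autoregressive Wild Bootstrap

Fix $\theta\in(0,1)$ and $\kappa\in(0,1/7]$. Put $\ell=n^\kappa$ and $\gamma=\theta^{1/\ell}$.

**Algorithm 1.**

1. Split $\mathcal T$ into consecutive blocks with lengths between $N$ and $2N$. Let $\hat X_t^j(\vartheta)$ be $X_t^j(\vartheta)$ minus its average over the block containing $t$.
2. Independently of the data, draw a stationary Gaussian AR(1) sequence $\{\xi_t^*\}$ with mean zero, variance one and coefficient $\gamma$.
3. Compute $T^*(\vartheta)=\max_j\|(\xi_t^*\hat X_t^j(\vartheta))_t\|_{\rm ms}$.
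4. Let $c^*(\vartheta)$ and $\bar c^*$ be the conditional $(1-\alpha)$-quantiles of $T^*(\vartheta)$ and $\sup_\Theta T^*$, respectively.

### 4.3 Bootstrap Confidence Bands

Define the confidence regions
$$R=\{\vartheta\in\Theta:T(\vartheta)\le c^*(\vartheta)\},\qquad\bar R=\{\vartheta\in\Theta:T(\vartheta)\le\bar c^*\}\supseteq R .$$
Each gives a band, whose limits at $\tau$ are the infimum and supremum of $\tilde m(\tau)$ over the region. The first band is narrower. The second uses a single critical value, and its limits solve convex programs. Neither requires a bandwidth or an estimate of the autoregression.

## 5 Asymptotic Theory

Let $\mathcal P_n$ be the class of models satisfying Assumptions 1–4 with fixed $V$ and $L$. No lower bound on $\rho$ is imposed.

**Theorem 3.** *Let $\alpha\in(0,1)$.*

*(i) We have $\sup_{\mathcal P_n}|\mathbb P(\vartheta_0\in R)-(1-\alpha)|\to0$. Hence either band $I_n$ satisfies*
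$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\ \mathbb P\{m(\tau)\in I_n(\tau)\text{ for all }\tau\in[0,1]\}\ge1-\alpha .$$

*(ii) There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P_n$,*
$$\sup_{(\tilde m,\tilde q)\in\bar R}\|\tilde m-m\|_\infty\le C\min\Big\{1,\Big(\frac{\log n}{n\rho^2}\Big)^{2/5}\Big\}.$$
*The same bound holds for $\|\hat m-m\|_\infty$.*

The region $R$ has asymptotically exact coverage, while the bands are projections and may be conservative. When $\rho>0$ is fixed, the bound $V$ affects only the constant in (ii). The bands then shrink to the true trend however much selection $V$ allows.

The next result shows that the dependence on $\rho$ is a property of the problem.

**Theorem 4.** *Let $L$ exceed a suitable absolute constant. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\rho\in[0,1/2]$, with $x=3+n\rho^2$,*
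$$\inf_{\check m}\ \sup\ \mathbb P\Big\{\|\check m-m\|_\infty\ge c\Big(\frac{\log x}{x}\Big)^{2/5}\Big\}\ge\frac12 .$$
*The infimum is over all estimators. The supremum is over the models in $\mathcal P_n$ with $\sigma\equiv1$, $W_t\equiv1$, and AR(1) errors with coefficient $\rho$ and innovation density $1/(\pi\cosh z)$.*

The two theorems give the same order when $n^{-1/2+\eta}\le\rho\le1/2$. If $n\rho^2$ stays bounded, no estimator is uniformly consistent.

Theorem 4 also applies to the midpoint of a band. So for $\alpha<1/2$, no uniformly valid band has a smaller worst-case order of width. The error law is known in Theorem 4, so the loss is due to unknown selection alone.

**Remark 2.** Theorem 3(i) yields a test of exogeneity with asymptotic level at most $\alpha$. Reject when $R$ contains no pair whose $\tilde q$ is free of $y$.

## 6 Conclusion

Exogeneity of the gaps is not needed to learn the trend of a serially correlated autoregressive series. Under smooth self-censoring, the whole trend can be recovered at the usual rate, with effective sample size $n\rho^2$. The autoregressive wild bootstrap then gives bands that are valid for every strength of dependence in the class. Under general non-anticipating selection, the level of a finite-order autoregression remains identified as long as the series remembers longer than the mechanism.

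Two questions are left open. One is the attainable rate under the general mechanisms of Section 3.2. The other is the finite-sample width of the bands, which we have not studied numerically.

## Appendix A Technical Results

Below, $C$ and $c$ are positive constants that may change from line to line. In the results on inference they depend only on $(L,V,\theta,\kappa,\alpha)$. "With high probability" (w.h.p.) means with probability tending to one uniformly over $\mathcal P_n$. A term is *negligible* if it is smaller than every power of $1/n$. The symbol $\Pi_n$ stands for a constant times a fixed power of $\log n$.

### A.1 Auxiliary Lemmas

Assumptions 1–4 hold in this subsection. We may generate $S_t$ from $y_t$ and an independent uniform variable. Hence $\zeta_t=(u_t,W_t,S_t)$ has mixing coefficients $\beta(h)\le2Le^{-h/L}$, and $\beta(K)$ is negligible.

We use two standard facts.

- If $r$ groups of dates follow one another with gaps of at least $h$, their joint law is within $(r-1)\beta(h)$ of the product law in total variation (Yu, 1994).
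- If the joint law of $(A,B)$ is within $\beta$ of the product of its marginals, then $|\mathrm{Cov}(A,B)|\le C\beta^{1/2}\|A\|_4\|B\|_4$ (Davydov's inequality; see Doukhan, 1994).

Consider two sets of dates at distance at least $h$ that alternate in at most six groups. Applying the first fact to their joint law and to both marginals shows that they are within $15\beta(h)$ of independence.

**Lemma A.1.** *Let $\nu_t=(\nu_{i,t})_i$ satisfy $|\nu_t|_1\le A$ and $|\nu_{t+1}-\nu_t|_1\le A/n$. Then, for any sequences $x^i$,*
$$\Big\|\Big(\sum_i\nu_{i,t}x_t^i\Big)_t\Big\|_{\rm ms}\le2A\max_i\|x^i\|_{\rm ms}.$$

*Proof.* Sum by parts on an interval $I$. Each partial sum of $x^i$ within $I$ is at most $\sqrt{|I|\vee N}\,\|x^i\|_{\rm ms}$ in absolute value. ∎

Taylor's formula gives $\tilde g(v)=\tilde g(0)+\tilde g'(0)v+\int_0^1(v-z)_+\tilde g''(z)\,dz$. Rounding $z$ down to a multiple of $1/n$ produces coefficients $\nu_\phi(g)$, linear in $g$, such that
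$$\sum_{\phi\in\mathcal B}|\nu_\phi(g)|\le\|g\|_G,\qquad\Big\|g-\sum_{\phi\in\mathcal B}\nu_\phi(g)\phi\Big\|_\infty\le\frac{\|g\|_G}n.\tag{A.1}$$
For $(\tilde m,\tilde q)\in\Theta$, the coefficients of $\tilde q_t$ therefore satisfy Lemma A.1 with $A=V$.

Call an array $\{Z_t^j:t\in\mathcal T\}$ *regular* if it has the following properties.

- The index $j$ takes at most $n^C$ values.
- $Z_t^j$ is a function of $\zeta$ at no more than three dates. Their offsets from $t$ depend only on $j$ and lie in $[-K,2K]$.
- $|Z_t^j|\le C(1+\sum|u_i|)$, with the sum taken over those dates.

The Gaussian approximation in the next lemma follows the method of Chernozhukov, Chetverikov and Kato (2013) and Zhang and Cheng (2018).

**Lemma A.2.** *For a regular array, put $U=\max_j\|Z^j-\mathbb EZ^j\|_{\rm ms}$ and $U^*=\max_j\|\xi^*(Z^j-\mathbb EZ^j)\|_{\rm ms}$.*

*(i) W.h.p., $U\le C\sqrt{\log n}$ and $\mathbb E^*U^*\le C\sqrt{\log n}$.*

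*(ii) Suppose that $\mathrm{Var}(\sum_{t\in\mathcal T}Z_t^j)\ge cn$ for some $j$. Then there is a continuous distribution function $H_n$, depending on the model, such that, uniformly over $\mathcal P_n$,*
$$\sup_x\{H_n(x+\log^{-2}n)-H_n(x)\}\to0,$$
$$\sup_x|\mathbb P(U\le x)-H_n(x)|\to0,\qquad\sup_x|\mathbb P^*(U^*\le x)-H_n(x)|\xrightarrow{p}0 .$$

*Proof.* **Step 1: truncation.** Let $M=n^{1/4}\log n$. W.h.p., $\max_{1\le i\le n}|u_i|\le M$. Set $Z_t^j$ to zero whenever $|u_i|>M$ at one of its dates. This changes its mean by $O(M^{-3})$ and the variable itself by $O(1/M)$ in $L^2$.

Thus w.h.p. $U$ changes by $O(n^{-1/4})$ and $U^*$ by $O(n^{-1/4})\max_t|\xi_t^*|$. The variance in (ii) changes by $O(nK/M)$, since covariances beyond lag $5K$ are negligible. We may therefore assume that $|Z_t^j|\le CM$ and, after centering, that $\mathbb EZ_t^j=0$.

**Step 2: covariances.** The distance between the dates of $Z_t^j$ and those of $Z_{t+h}^{j'}$ equals the distance from $h$ to a set of at most nine integers in $[-3K,3K]$. The mixing facts give
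$$\sum_h\sup_t|\mathbb EZ_t^jZ_{t+h}^{j'}|\le C,\qquad\sum_h|h|\sup_t|\mathbb EZ_t^jZ_{t+h}^{j'}|\le CK.\tag{A.2}$$

**Step 3: concentration.** Let $Q_t$ be a function of $(\zeta_i)_{|i-t|\le b}$, where $b\ge K$. Suppose $|Q_t|\le B$, and that $\mathrm{Var}(\sum_JQ_t)\le v|J|$ for all intervals $J$ of length at most $3b$.

Cut an interval $I$ into pieces of length $3b$. The sums over the odd pieces are within $n\beta(K)$ of being independent, and so are those over the even pieces. By Bernstein's inequality, for every $C_1$ there is a $C$ such that
$$\Big|\sum_{t\in I}(Q_t-\mathbb EQ_t)\Big|\le C\big(\sqrt{v|I|\log n}+bB\log n\big)\tag{A.3}$$
outside an event of probability $O(n^{-C_1})$.

Take $Q_t=Z_t^j$, $b=2K$, $v=C$ and $B=CM$. Since $KM\log n=o(\sqrt N)$, a union bound gives the first claim of (i).

**Step 4: bootstrap covariances.** Collect the sums $\sum_{t\in I}Z_t^j/\sqrt{|I|\vee N}$, over all $(j,I)$, in a vector $\mathbf Z=\sum_tz_t$ with covariance matrix $\Sigma$. Then $U=|\mathbf Z|_\infty$. The vector $\mathbf Z^*=\sum_t\xi_t^*z_t$ is conditionally Gaussian with covariance $\hat\Sigma=\sum_{s,t}\gamma^{|s-t|}z_sz_t'$.

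As $1-\gamma^{|h|}\le C|h|/\ell$, (A.2) shows that each entry of $\mathbb E\hat\Sigma-\Sigma$ is $O(K/\ell)$. Terms with $|s-t|>\ell K$ have weight at most $\theta^K$ and are negligible. For the remaining terms, apply (A.3) to
$$Q_t=Z_t^j\sum_{s\in I',\,|s-t|\le\ell K}\gamma^{|s-t|}Z_s^{j'} .$$
Here $b=O(\ell K)$ and $B=C\ell M^2$. Since $\|Q_t\|_2\le C\ell$, we may take $v=Cb\ell^2$. So w.h.p. all entries of $\hat\Sigma-\Sigma$ are bounded by
$$\Pi_n\big(\ell^{-1}+\ell^{3/2}n^{1/2}/N+\ell^2n^{1/2}/N\big)\le n^{-c},\tag{A.4}$$
because $\ell=n^\kappa$ and $2/7+1/2<4/5$. In particular the conditional variances are bounded. The Gaussian maximal inequality completes the proof of (i).

**Step 5: Gaussian approximation.** Let $\Gamma\sim\mathcal N(0,\Sigma)$, and let $H_n$ be the distribution function of $|\Gamma|_\infty$. With $\lambda=\log^4n$, the function $\lambda^{-1}\log\sum_i(e^{\lambda z_i}+e^{-\lambda z_i})$ is within $C\log^{-3}n$ of $|z|_\infty$. Composing it with a smooth step gives, for each $x$, a function $f$ with
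$$1\{|z|_\infty\le x\}\le f(z)\le1\{|z|_\infty\le x+\log^{-2}n\}.$$
The absolute partial derivatives of $f$ of orders one to three sum to at most $\Pi_n$. The same holds for
$$F(z)=-\int_0^\infty\big\{\mathbb Ef(e^{-v}z+\sqrt{1-e^{-2v}}\,\Gamma)-\mathbb Ef(\Gamma)\big\}\,dv,$$
which solves Stein's equation $\mathrm{tr}\{\Sigma\nabla^2F(z)\}-z'\nabla F(z)=f(z)-\mathbb Ef(\Gamma)$.

Let $\mathbf Z_{t,1}$ and $\mathbf Z_{t,2}$ be the sums of the $z_s$ with $|s-t|>5K$ and $|s-t|>10K$, respectively. Up to a negligible total variation distance, $z_t$ is independent of $\mathbf Z_{t,1}$, and $(z_s)_{|s-t|\le5K}$ is independent of $\mathbf Z_{t,2}$. Regularity gives
$$\mathbb E\Big(\sum_{|s-t|\le10K}|z_s|_\infty\Big)^3\le\Pi_nN^{-3/2}.$$
Expand $\nabla F(\mathbf Z)$ around $\mathbf Z_{t,1}$. Move the argument of the Hessian to $\mathbf Z_{t,2}$, factor the expectation, and move the argument back to $\mathbf Z$. This yields
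$$\mathbb E\,z_t'\nabla F(\mathbf Z)=\mathrm{tr}\big\{\mathbb E(\mathbf Zz_t')\,\mathbb E\nabla^2F(\mathbf Z)\big\}+O(\Pi_nN^{-3/2}).$$
Summing over $t$ gives $|\mathbb Ef(\mathbf Z)-\mathbb Ef(\Gamma)|\le\Pi_nn^{-1/5}$. For $\mathbf Z^*$, Gaussian integration by parts in Stein's equation and (A.4) give $|\mathbb E^*f(\mathbf Z^*)-\mathbb Ef(\Gamma)|\le\Pi_nn^{-c}$ w.h.p. Both bounds are uniform in $x$.

**Step 6: anti-concentration.** The coordinates of $\Gamma$ with standard deviation below $1/\log n$ have absolute maximum at most $C/\sqrt{\log n}$ w.h.p. One coordinate has variance at least $c$, so w.h.p. these small coordinates do not affect $|\Gamma|_\infty$.

Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) concerns the maximum of $P\ge2$ centered jointly Gaussian variables with standard deviations at least $\underline\sigma$. This maximum falls in an interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log P}/\underline\sigma$. For the remaining coordinates and their negatives, with $\epsilon=\log^{-2}n$, the bound is $C\log^{-1/2}n$.

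This proves the first claim of (ii), and Step 5 then gives the other two. Finally, $H_n$ is continuous because $\Gamma$ has a nondegenerate coordinate. ∎

Fix a candidate $\vartheta=(\tilde m,\tilde q)$. Freeze the model at date $t$ by setting $y_i^t=m_t+\sigma_tu_i$, and define
$$r_t=(p_t\tilde q_t)(y_0^t),\qquad\bar p_t=\mathbb Ep_t(y_0^t),\qquad b_{k,t}=\sigma_t\mathbb E(r_tu_k),$$
$$\Lambda_{k,t}(g)=\frac{w_{k,t}}{w_{0,t}^2}\Big[\bar p_t\,\mathbb E\{r_t(p_tg)(y_k^t)\}-\mathbb E\{(p_tg)(y_0^t)\}\,\mathbb E\{r_tp_t(y_k^t)\}\Big].$$

**Lemma A.3.** *Uniformly in $\vartheta\in\Theta$, $t\in\mathcal T$, $0<|k|\le K$ and $g\in\mathcal G$,*
$$\mathbb EX_t^0=\mathbb Er_t-1,\qquad\mathbb EX_t^1=m_t-\tilde m_t+m_t\mathbb EX_t^0+b_{0,t},\qquad\mathbb EX_t^{k,g}=\Lambda_{k,t}(g)+O(K/n).$$
*The sequences $\mathbb EX_t^0$, $\mathbb EX_t^1$ and $\Lambda_{k,t}(g)$ have increments $O(1/n)$, and they vanish at $\vartheta=\vartheta_0$.*

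*Proof.* The first two formulas follow from $\mathbb E(D_t\mid\{u_i\})=p_t(y_t)$.

In the third, independence separates the factor $\mathbb EW_tW_{t+k}W_{t+2K}$. By mixing and Assumption 4(iii), it equals $w_{k,t}w_{0,t}+O(K/n)$. The other factor is
$$\mathbb E\big[(\tilde q_ts_t)(y_t)\,s_{t+k}(y_{t+k})\,s_{t+2K}(y_{t+2K})\{g(y_{t+k})-g(y_{t+2K})\}\big].$$
The functions $\tilde q_t$ and $s_t=1/(w_{0,t}q_t)$ are bounded and Lipschitz in $(t/n,y)$. Also $|g(y)|\le1+|y|$ and $|g(y)-g(y')|\le(1+|y|)|y-y'|$. Freezing $m$, $\sigma$ and $s$ at date $t$ therefore costs $O(K/n)$. Replacing $u_{t+2K}$ by an independent copy has negligible cost. Substituting $s_t=p_t/w_{0,t}$ gives the formula.

The same Lipschitz bounds control the increments. At $\vartheta_0$ we have $r_t=1$, and the three sequences vanish by stationarity of $\{u_t\}$. ∎

**Lemma A.4.** *W.h.p. the following hold:*

*(i) $\sup_\Theta\max_j\|X^j-\mathbb EX^j\|_{\rm ms}\le C\sqrt{\log n}$;*

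*(ii) $\mathbb E^*\sup_\Theta\max_j\|\xi^*\{\hat X^j-(X^j-\mathbb EX^j)\}\|_{\rm ms}\le n^{-c}$;*

*(iii) $\bar c^*\le C\sqrt{\log n}$.*

*Proof.* Let $Z_t^{\phi,j}$ be $X_t^j$ with $\tilde q_t$ replaced by $\phi\in\mathcal B$, and with the terms $-1$ and $-\tilde m_t$ omitted. This array is regular and does not depend on $\vartheta$. By (A.1), w.h.p. and uniformly over $\Theta$,
$$X_t^j-\mathbb EX_t^j=\sum_{\phi}\nu_\phi(\tilde q_t)\big(Z_t^{\phi,j}-\mathbb EZ_t^{\phi,j}\big)+O(M/n).$$
Lemmas A.1 and A.2(i) give (i). They also give
$$\mathbb E^*\sup_\Theta\max_j\|\xi^*(X^j-\mathbb EX^j)\|_{\rm ms}\le C\sqrt{\log n}.\tag{A.5}$$

The difference in (ii) is $\mathbb EX_t^j$ minus the block average of $X^j$. By (i) and Lemma A.3, it equals $O(K/n)$ plus a sequence whose size and variation on each block are $O(n^{-1/5})$.

An interval $I$ meets at most $3(|I|\vee N)/N$ blocks. Summing by parts on each block bounds the norm in (ii), uniformly over $\Theta$, by
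$$Cn^{-1/5}\sqrt{n/N}\,\|\xi^*\|_{\rm ms}+CKn^{-1/2}\max_t|\xi_t^*| .$$
Now $\sqrt{n/N}\le n^{1/10}$ and $\mathbb E^*\|\xi^*\|_{\rm ms}\le C\sqrt{\ell\log n}\le Cn^{1/14}\sqrt{\log n}$. This proves (ii). Part (iii) follows from (ii), (A.5) and Markov's inequality. ∎

### A.2 Identification Results

**Proof of Theorem 1.** Let primes denote a second model that generates the same observations, and let $P_J$ be the law of $(y_t)_{t\in J}$. For finite $J$, the observations determine the measure
$$\Big(\mathbb E\prod_{t\in J}W_t\Big)\prod_{t\in J}s(y_t)\,P_J(dy).$$
Put $r=s\,\mathbb EW_0/(s'\,\mathbb EW_0')$, a positive function. Then $P'_{\{0\}}=rP_{\{0\}}$, so $\mathbb Er(y_0)=1$. More generally, $P'_J$ is a constant multiple of $\prod_{t\in J}r(y_t)\,P_J$.

Let $0\notin J$. Integrate $y_0$ out of $P'_{J\cup\{0\}}$ and compare the result with $P'_J$. This shows that $\mathbb E\{r(y_0)\mid y_t,t\in J\}$ is constant. Hence
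$$\mathbb E\{r(y_0)\mid y_t,\,t\in J\}=1.\tag{A.6}$$

(i) Let $b_k=\mathbb E\{r(y_0)u_k\}$. For $k\ne0$, (A.6) gives $\mathbb E\{r(y_0)|u_k|\}=\mathbb E|u_0|$ and $b_k=0$. Integrability of the second model gives $\mathbb E\{r(y_0)|u_0|\}<\infty$ and $b_0=m'-m$.

We may therefore multiply the autoregression at a date $k\ge1$ by $r(y_0)$ and take expectations:
$$b_k=\sum_{j\ge1}a_jb_{k-j}.\tag{A.7}$$
Thus $a_kb_0=0$ for all $k\ge1$. Since $\rho>0$, some $a_k$ is nonzero, and so $m'=m$.

(ii) By martingale convergence, (A.6) also holds for $J=\mathbb Z\setminus\{0\}$. Choose $k$ with $a_k\ne0$. The variable
$$u_k-\sum_{j\ne k}a_ju_{k-j}=a_ku_0+\varepsilon_k$$
is a function of $(y_t)_{t\ne0}$. Hence, for every real $\omega$,
$$\mathbb E\big[\{r(y_0)-1\}e^{i\omega a_ku_0}\big]\,\mathbb Ee^{i\omega\varepsilon_k}=0 .$$
The first factor is continuous and vanishes on a dense set, so it vanishes everywhere. Uniqueness of Fourier transforms gives $r(y_0)=1$ almost surely. This proves both claims.

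(iii) Let $r(y)=1+\eta\{1(y>m)-\mathbb P(y_0>m)\}$, with $\eta>0$ so small that $r\ge s$. Take $\{y'_t\}$ i.i.d. with law $rP_{\{0\}}$, put $s'=s/r$, and keep $\{W_t\}$. The pairs $(S_t,S_ty_t)$ are i.i.d. with the same law in both models. However, $m'-m=\eta\,\mathbb E\max(u_0,0)>0$. ∎

**Proof of Theorem 2(i).** Take two models that generate the same observations, and mark the second by primes.

**Step 1: the coefficients agree.** Let $\varphi\ge0$ be a function of $i$ consecutive values after date $0$. Condition backwards one date at a time, using Assumption 5. This shows that the expectation of $\varphi$ times the $i$ corresponding selection indicators, given $\mathcal F_0$, lies between $c_0^i\,\mathbb E(\varphi\mid Y_0)$ and $\mathbb E(\varphi\mid Y_0)$. So the law of the values on a fully recorded run is equivalent to Lebesgue measure. Also, for $k\ge d$,
$$c_0^d\,\mathbb P(Y_k\in B\mid Y_0)\le\mathbb P(\mathbf S_k=1,Y_k\in B\mid\mathcal F_0)\le\mathbb P(Y_k\in B\mid Y_0).\tag{A.8}$$

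Pad the coefficient vectors with zeros to a common length $\bar d$. Condition on a recorded run of length $\bar d+1$ whose first $\bar d$ values, in reverse order, are $x$. The last innovation then has conditional absolute mean at most $\mathbb E|\varepsilon_0|/c_0$. So the conditional mean of the last value is $\sum_ja_jx_j+O(1)$, uniformly in almost every $x$.

It follows that $\sum_j(a_j-a'_j)x_j$ is essentially bounded. Hence $a=a'$ and $d=d'$.

**Step 2: an observable recursion.** Let $A$ be the companion matrix, which is invertible, and let $e_1$ be the first unit vector. With $\mu=(1-\sum_ja_j)m$,
$$Y_1=AY_0+(\mu+\varepsilon_1)e_1,\qquad\Psi_k=|A^ke_1| .$$
Define $\mathbf D_t$ and $\mathbf W_t$ in the same way as $\mathbf S_t$, and let $B$ be the unit ball. For $k\ge d$ put
$$O_k(x)=\mathbb P(\mathbf D_k=1,Y_k\in B\mid\mathbf D_0=1,Y_0=x),\qquad H_k(x)=\mathbb P(\mathbf S_k=1,Y_k\in B\mid Y_0=x).$$
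The function $O_k$ is the same in both models. All relations below hold for Lebesgue-almost every $x$, with remainders uniform in $x$.

Independence of $\{W_t\}$ and the definition of $\delta_k$ give
$$O_k=\omega_kH_k+O(\delta_k),\qquad \omega_k=\mathbb P(\mathbf W_k=1\mid\mathbf W_0=1)\in[c_0^d,1].$$
Conditioning on $\mathcal F_1$ gives $H_{k+1}(x)=\mathbb EH_k\{Ax+(\mu+\varepsilon_1)e_1\}+O(\delta_k)$. Since $\Psi_{k+1}\le\|A\|\Psi_k$, we obtain
$$O_{k+1}(x)=\frac{\omega_{k+1}}{\omega_k}\,\mathbb EO_k\{Ax+(\mu+\varepsilon_1)e_1\}+o(\Psi_k).$$
The same holds with primes on the right. So there are constants $\chi_k$, bounded away from zero and infinity, such that
$$\mathbb EO_k\{x+(\mu+\varepsilon_1)e_1\}=\chi_k\,\mathbb EO_k\{x+(\mu'+\varepsilon_1')e_1\}+o(\Psi_k).\tag{A.9}$$

**Step 3: rescaling.** Put $\Phi_k(v)=O_k(A^{-k}v)$ and $v_k=A^ke_1$. A smooth, compactly supported $\varphi$ satisfies $\|\varphi(\cdot-z)-\varphi+z\cdot\nabla\varphi\|_{L^1}\le C|z|^2$.

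Set $x=A^{-k}v$ in (A.9) and integrate against $\varphi(v)$. The innovations have mean zero and finite variance, and $\Psi_k\to0$. Therefore
$$(1-\chi_k)\int\Phi_k\varphi=(\mu-\chi_k\mu')\int\Phi_k\,v_k\cdot\nabla\varphi+o(\Psi_k).\tag{A.10}$$

Given $Y_0=A^{-k}v$, the law of $Y_k$ converges to the stationary law shifted by $v$. Put $Q(v)=\mathbb P(v+Y_0\in B)$. This function is positive everywhere and vanishes at infinity.

Pass to a subsequence along which $\Phi_k$ converges weak-$*$ in $L^\infty$ to some $\Phi$, and $v_k/\Psi_k$ converges to a unit vector $w$. By (A.8),
$$c_0^{2d}Q\le\Phi\le Q\quad\text{almost everywhere.}$$
Taking a nonzero $\varphi\ge0$ in (A.10) shows that $(1-\chi_k)/\Psi_k$ is bounded. Along a further subsequence it has a limit $\chi$. Thus, for every test function $\varphi$,
$$\chi\int\Phi\varphi=(\mu-\mu')\int\Phi\,w\cdot\nabla\varphi .$$

Suppose $\mu\ne\mu'$, and fix a nonzero $\varphi\ge0$. The function $J(z)=\int\Phi(v)\varphi(v-zw)\,dv$ then solves $dJ/dz=-\chi J/(\mu-\mu')$, so it is an exponential. But $J$ is positive and tends to zero as $z\to+\infty$ and as $z\to-\infty$. This is a contradiction.

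Hence $\mu=\mu'$. Since $\sum_ja_j\ne1$, we conclude that $m=m'$. ∎

**Proof of Theorem 2(ii).** Let $f(z)=1/(\pi\cosh z)$, with distribution function $F$. The first two derivatives of $\log f$ are bounded by one. Take $W_t\equiv1$, and choose $p\in(0,1/e)$ so small that $\bar a=a/(1-pe)<1$.

In the first model, $y'_t=ay'_{t-1}+\varepsilon'_t$ has innovation density $f$. The $S_t$ are i.i.d. Bernoulli($p$) and independent of $\{y'_t\}$.

For $v\in[0,1]$, the function $\{F(\cdot-v)-pF\}/(1-p)$ is a distribution function with a positive density. Define $T_v(z)$ by
$$F(T_v(z)-v)-pF(T_v(z))=(1-p)F(z).$$
Then $T_0(z)=z$, and implicit differentiation gives $0<\partial_vT_v(z)\le1/(1-pe)$.

Fix $0<\eta\le(1-\bar a)/(1-a)$, and consider the recursion
$$\Delta_t=(1-S_t)\{T_{v_t}(\varepsilon'_t)-\varepsilon'_t\},\qquad v_{t+1}=(1-a)\eta+a\Delta_t .$$
The map $v_t\mapsto v_{t+1}$ is an $\bar a$-contraction of $[0,1]$ into itself. So the recursion has a stationary solution in which $v_t$ is measurable with respect to $\mathcal H_{t-1}=\sigma(\varepsilon'_j,S_j:j<t)$, and $\Delta_t$ is bounded.

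The second model is $y_t=y'_t+\Delta_t$, with the same $S_t$. Since $S_ty_t=S_ty'_t$, the observations coincide. Moreover,
$$y_t-\eta=a(y_{t-1}-\eta)+\varepsilon_t,\qquad\varepsilon_t=\varepsilon'_t+\Delta_t-v_t .$$
Given $\mathcal H_{t-1}$, the variable $\varepsilon'_t+\Delta_t$ has distribution function $pF+\{F(\cdot-v_t)-pF\}=F(\cdot-v_t)$. So $\varepsilon_t$ has density $f$ and is independent of $\mathcal H_{t-1}\supseteq\mathcal F_{t-1}$. The second model thus has mean $\eta$. It satisfies Assumption 5 because
$$\mathbb P(S_t=1\mid\mathcal H_{t-1},\varepsilon_t)=p\,f(\varepsilon_t+v_t)/f(\varepsilon_t)\ge p/e .$$

Finally, $\mathbb P(S_k=1,y_k\in B\mid\mathcal H_0)=p\,\mathbb P(y'_k\in B\mid y'_0)$. As $\int|f'|\le1$, this is an $a^k$-Lipschitz function of $y'_0=y_0-\Delta_0$. It is therefore within $O(a^k)$ of a function of $y_0$, uniformly in $B$. Hence $\delta_k=O(a^k)$. ∎

### A.3 Uniform Results

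**Proof of Theorem 3.** (i) The array $X^j(\vartheta_0)$ is regular. Since $\mathbb E\{X_t^1(\vartheta_0)\mid\{u_i\}\}=\sigma_tu_t$,
$$\mathrm{Var}\Big(\sum_{t\in\mathcal T}X_t^1(\vartheta_0)\Big)\ge\mathrm{Var}\Big(\sum_{t\in\mathcal T}\sigma_tu_t\Big)\ge cn .$$
The last inequality holds because, by Assumptions 1 and 4(i), the spectral density of $\{u_t\}$ is at least $\{2\pi L(1+L)^2\}^{-1}$. So Lemma A.2(ii) applies.

Lemma A.3 gives $|T(\vartheta_0)-U|\le CK/\sqrt n$. Lemma A.4(ii) gives $\mathbb E^*|T^*(\vartheta_0)-U^*|\le n^{-c}$ w.h.p. Both errors are $o(\log^{-2}n)$. The conclusions of Lemma A.2(ii) therefore hold for $T(\vartheta_0)$ and $T^*(\vartheta_0)$.

Consequently, for some deterministic $\epsilon_n\to0$, the value $c^*(\vartheta_0)$ lies w.h.p. between the $(1-\alpha-\epsilon_n)$- and $(1-\alpha+\epsilon_n)$-quantiles of $H_n$. Thus $\mathbb P\{T(\vartheta_0)\le c^*(\vartheta_0)\}\to1-\alpha$ uniformly.

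(ii) Work on the event of Lemma A.4. There, both $\bar c^*$ and $T(\vartheta_0)$ are at most $C\sqrt{\log n}$. It suffices to treat an arbitrary $\vartheta\in\Theta$ with $T(\vartheta)\le C\sqrt{\log n}$. Expectations below are computed with $\vartheta$ held fixed.

By Lemmas A.3 and A.4(i), for $0<|k|\le K$ and $g\in\mathcal G$,
$$\|\mathbb EX^0\|_{\rm ms}+\|\mathbb EX^1\|_{\rm ms}+\|\Lambda_{k,\cdot}(g)\|_{\rm ms}\le C\sqrt{\log n}.\tag{A.11}$$

Consider the instrument built from the true functions $m$ and $q$:
$$g_{k,t}(y)=\frac{w_{0,t}^2}{w_{k,t}\,\bar p_t}\,(y-m_t)\,q_t(y).$$
Since $p_tq_t=1$ and $\mathbb Eu_0=0$, we have $\Lambda_{k,t}(g_{k,t})=b_{k,t}$.

The leading factor and $m_t$ are bounded and have increments $O(1/n)$. Expanding $q_t$ by (A.1) therefore writes $g_{k,t}$ as a linear combination of $\mathcal G$, up to an error $O\{(1+|y|)/n\}$. The coefficients satisfy the conditions of Lemma A.1. As $\Lambda_{k,t}$ is linear in $g$, (A.11) gives $\|b_{k,\cdot}\|_{\rm ms}\le C\sqrt{\log n}$ for $0<|k|\le K$.

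For $|k|>K$, $b_{k,t}$ is negligible by mixing. Thus
$$\sup_{k\ne0}\|b_{k,\cdot}\|_{\rm ms}\le C\sqrt{\log n}.$$

As in (A.7), for every $k\ge1$,
$$a_kb_{0,t}=b_{k,t}-\sum_{j\ne k}a_jb_{k-j,t}.$$
Hence $\max_k|a_k|\,\|b_{0,\cdot}\|_{\rm ms}\le C\sqrt{\log n}$.

The autocovariances satisfy $\mathbb Eu_0u_k=\sum_ja_j\mathbb Eu_0u_{k-j}$ for $k\ge1$. Their absolute sum is bounded by mixing, and $\mathbb Eu_0^2\ge1/L$. So $\rho\le C\max_k|a_k|$. For $\rho>0$, the formula for $\mathbb EX_t^1$ in Lemma A.3 now yields
$$\|m-\tilde m\|_{\rm ms}\le C\sqrt{\log n}/\rho.\tag{A.12}$$

It remains to pass to the supremum norm. Let $\Delta=m-\tilde m$ and $h=\{\log n/(n\rho^2)\}^{1/5}$. If $\rho=0$ or $h>1/10$, the claim follows from $|\Delta|\le2V$.

Otherwise $nh\ge N$ for large $n$. For any $\tau\in[0,1]$, there are two adjacent intervals in $\mathcal T$, each with $\lceil nh\rceil$ points, that lie within $3nh$ of $n\tau$. By (A.12), the average of $\Delta_t$ over each is $O\{\sqrt{\log n/(n\rho^2h)}\}=O(h^2)$.

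By Taylor's theorem these averages equal $\Delta(\tau)+\Delta'(\tau)(\tau_i-\tau)+O(h^2)$, where $\tau_1,\tau_2$ are the rescaled midpoints. Since $|\tau_1-\tau_2|\ge h$, subtraction gives $\Delta'(\tau)=O(h)$. Since $|\tau_i-\tau|\le3h$, it follows that $\Delta(\tau)=O(h^2)$. ∎

**Proof of Theorem 4.** **Step 1: the models.** Let $f(z)=1/(\pi\cosh z)$. Put $h=c_1(\log x/x)^{1/5}$ and $\delta=c_2h^2$, with small constants $c_1,c_2>0$.

Fix a smooth function $\varphi\ge0$ with support in $[0,1]$ and maximum one. For $1\le j\le J=\lfloor1/h\rfloor$, model $P_j$ has
$$m(\tau)=\delta\varphi(\tau/h-j+1),\qquad s_t(y)=\frac{f(y)}{2f(y-m_t)} .$$
Model $P_0$ has $m=0$ and $s_t=1/2$. In all these models $s_t\in[e^{-\delta}/2,e^\delta/2]$, and
$$q(\tau,y)=\frac2{\cosh m(\tau)-\sinh m(\tau)\tanh y}.$$
The function $\tanh\circ\,G^{-1}$ is smooth on $[0,1]$, so $(m,q)\in\Theta$ for small $c_2$. Assumption 4 holds with an absolute constant, because $\int|f'|\le1$ gives the errors mixing coefficients of at most $C\rho^k$.

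We claim that
$$\mathrm{KL}(P_j\,\|\,P_0)\le Cnh\rho^2\delta^2.\tag{A.13}$$

**Step 2: predictive distributions.** Reveal $y_0=u_0$, which has the same law in all models. This can only increase the divergence. Fix $t$, let $t_0<t$ be the last recorded date, and put $i=t-1-t_0$.

Under $P_0$, given the recorded past, $u_{t-1}$ is distributed as
$$U=\rho^iy_{t_0}+E,\qquad E=\sum_{l=0}^{i-1}\rho^l\varepsilon_{t-1-l}.$$
Under $P_j$ it is distributed as $U'=U-\rho^im_{t_0}$, with the innovations reweighted by a factor $\omega$ proportional to $\prod_{t_0<l<t}\{1-s_l(y_l)\}$. This weight satisfies $\mathbb E\omega=1$ and $|\log\omega|\le C\delta i$. In this step, $\mathbb E$ integrates over those innovations only.

The predictive densities of recording the value $y$ at date $t$ are
$$\pi_0(y)=\tfrac12\mathbb Ef(y-\rho U),\qquad\pi_j(y)=\tfrac12\mathbb E\{\omega f(y-\rho U)e^\Xi\},$$
where
$$\Xi=\log\frac{f(y-m_t-\rho U')f(y)}{f(y-m_t)f(y-\rho U')}+\log\frac{f(y-\rho U')}{f(y-\rho U)} .$$
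The first two derivatives of $\log f$ are bounded by one. So the first term is at most $\min(2\delta,\rho\delta|U'|)$ in absolute value, and the second is at most $\rho\delta$. Hence $|e^\Xi-1|\le C\rho\delta(1+|U|)$.

Put $\bar f=f(y-\rho^{i+1}y_{t_0})$, so that $|\log\{f(y-\rho U)/\bar f\}|\le\rho|E|$. Since $\rho\le1/2$, we have $\mathbb Ee^{3|E|/4}\le C$. In particular $\pi_0\ge c\bar f$. Using $\mathbb E\omega=1$,
$$2(\pi_j-\pi_0)=\mathbb E\{\omega f(y-\rho U)(e^\Xi-1)\}+\mathbb E\big[(\omega-1)\{f(y-\rho U)-\bar f\}\big].$$
Each term carries both a factor $\rho$ and a factor $\delta$. Uniformly in $y$,
$$|\pi_j/\pi_0-1|\le C\rho\delta\,(1+i+|y_{t_0}|)\,e^{C\delta i}.\tag{A.14}$$
As $\int\pi_0=1/2$, the ratio of the predictive probabilities of a gap obeys the same bound. The divergence between the two predictive laws is at most their $\chi^2$-distance, and hence at most the square of the right side of (A.14).

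**Step 3: summation.** Under $P_j$, given $\{u_t\}$, dates are missing independently with probability at most $2/3$. So the expectation of $1+y_{t_0}^2$ on the event that the current gap has length $i$ is at most $C(2/3)^i$.

The predictive laws agree if $m$ vanishes on the dates $t_0,\dots,t$. For a given $i$, this fails for at most $nh+i+3$ values of $t$. By the chain rule,
$$\mathrm{KL}(P_j\,\|\,P_0)\le C\rho^2\delta^2\sum_{i\ge0}(nh+i+3)(1+i)^2e^{C\delta i}(2/3)^i .$$
Since $\delta$ is small and $nh\ge1$ for large $n$, this proves (A.13).

**Step 4: conclusion.** By (A.13), $\mathrm{KL}(P_j\|P_0)\le Cc_1^5c_2^2\log x$. Choose $c_1$ so that $J\ge16$ and $\log J\ge c\log x$. Then choose $c_2$ so that the divergence is at most $\frac14\log J$.

By Fano's inequality (Tsybakov, 2009), every rule for choosing among $P_1,\dots,P_J$ has maximal error probability at least
$$1-\frac{\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log J}\ge\frac12 .$$
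The $J$ trends are at supremum distance $\delta$ from one another. So under one of these models, any estimator errs by at least $\delta/2$ with probability at least $1/2$. ∎
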